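\documentclass[a4paper,10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\mes}{\hat{\mu}_n}
\newcommand{\aes}{\hat{\alpha}_n}
\newcommand{\bes}{\hat{\beta}_n}
\newcommand{\ses}{\hat{\sigma}_n}
\newcommand{\tn}{\hat{t}_n}
\newcommand{\cil}{\xrightarrow{\mathcal{L}}}
\newcommand{\cip}{\xrightarrow{p}}

\title[$\sqrt{n}$-consistency in skewed stable linear regression]
{A short proof of $\sqrt{n}$-consistency in skewed stable linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kawamo and Masuda estimate a linear regression with skewed stable errors by
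maximizing a Cauchy quasi-likelihood of the differenced data and then matching
fractional moments of the residuals. We give a short elementary proof of their
theorem that this estimator is $\sqrt{n}$-consistent. For the first stage, the
nonnegativity of the characteristic function of the differenced noise reduces the
problem to Hoeffding's inequality at finitely many points. This gives a Gaussian
tail bound and asymptotic normality for arbitrary i.i.d.\ noise, with no
identifiability, moment or density assumption beyond a nondegenerate design. For
the second stage, one pointwise inequality for power functions replaces both the
truncation argument and the use of a tail-probability estimate.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Objective and background}\label{sec:setup}

For $\alpha\in(0,2)$ and $\beta\in(-1,1)$, the stable law $S^0_\alpha(\beta,1,0)$
in the parametrization of \cite{Nol98} has the characteristic function determined by
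$\varphi(-u)=\overline{\varphi(u)}$ and, for $u>0$,
\begin{equation}\label{eq:cf}
\varphi(u)=
\begin{cases}
\exp\{-u^\alpha+i\beta\tan(\alpha\pi/2)\,(u^\alpha-u)\}, & \alpha\ne1,\\
\exp\{-u-i\beta(2/\pi)\,u\log u\}, & \alpha=1.
\end{cases}
\end{equation}
Suppose that we observe
\begin{equation}\label{eq:model}
Y_j=X_j\cdot\mu_0+\sigma_0\epsilon_j,\qquad j=1,\dots,n,
\end{equation}
where the $X_j\in\R^q$ are known and non-random, $\sigma_0>0$, and the $\epsilon_j$
are i.i.d.\ with law $S^0_{\alpha_0}(\beta_0,1,0)$. The coefficient $\mu_0$ lies in
a given bounded open set $\Theta_\mu\subset\R^q$. The parameter to be estimated is
$\theta_0=(\alpha_0,\beta_0,\sigma_0,\mu_0)$, and $P$ and $E$ refer to this true
value.

Kawamo and Masuda \cite{KM24} estimate $\mu_0$ by a Cauchy quasi-maximum likelihood
estimator (CQMLE) $\mes$, and then $(\alpha_0,\beta_0,\sigma_0)$ by applying the
fractional-moment method of \cite{Kur01} to the residuals. Their main theorem
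\cite[Theorem 3.2]{KM24} states that the resulting estimator $\hat\theta_n$
satisfies
\[
\sqrt n\,(\hat\theta_n-\theta_0)=O_p(1).
\]
It rests on \cite[Theorem 2.4]{KM24}, which gives the asymptotic normality of $\mes$
and a polynomial bound on its tail probabilities. Our objective is to prove both
theorems by a shorter and more elementary argument.

The proof in \cite{KM24}, the only one we know of, first bounds all moments of the
supremum of a random field by the inequalities of Sobolev and Burkholder. It deduces
consistency from this bound, checks the sign of the limiting Hessian from the shape
of the noise density, and obtains the tail bound from Yoshida's polynomial type
large deviation inequality \cite{Yos11}. (The simplified form \cite{Yos21} of that
theory also asks for moment bounds on suprema.) Each residual is then split according
to whether the noise dominates the estimation error, and the tail bound controls the
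exceptional part.

We replace these steps with two observations.
\begin{itemize}
\item The differenced noise has a nonnegative characteristic function, and
$\log(1+x^2)$ is a positive mixture of the functions $1-\cos ux$. Hence the mean
quasi-likelihood falls off quadratically from $\mu_0$ on all of $\Theta_\mu$. A fixed
finite net transfers this property to the sample, and $|\mes-\mu_0|$ is then at most
a constant times the norm of the score.
\item For $0<p<1$, the absolute and the signed $p$th power both satisfy
$|g(y)-g(x)|\le2|x|^{p-1}|y-x|$ for all $x\neq0$ and all $y$. Since $|x|^{p-1}$ is
integrable against a bounded probability density, the residual moments inherit the
rate of $\mes$.
\end{itemize}

These devices have precedents. The Fourier argument for a quadratic lower bound on
the risk was used by Fan, Hu, Wu and Zhou \cite{FHWZ16} for minimum error entropy
regression, and by Feng and Ying \cite{FY20} for the correntropy loss under mixtures
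of symmetric stable laws. For the Cauchy loss, Wen, Betken and Koolen \cite{WBK25}
obtain such a bound when the noise is symmetric unimodal and the tuning constant of
the loss is large. Bounding an estimation error by score over curvature is standard
\cite{NRWY12}, and so is controlling the Hessian of a non-convex risk on a net
\cite{MBM18}. The weight $|x|^{p-1}$ already occurs in \cite{KM24}, for absolute
powers and under the restriction $|y-x|<|x|/2$; our point is that the restriction can
be dropped. The estimator itself is that of \cite{KM24}.

\subsection{Outline and summary}

Section \ref{sec:CQMLE} treats the CQMLE for arbitrary i.i.d.\ noise. Theorem
\ref{thm:CQMLE} contains \cite[Theorem 2.4]{KM24} and improves its polynomial tail
bound to a Gaussian one. Section \ref{sec:moment} proves the main result, Theorem
\ref{thm:main}, for every $\alpha_0\in(0,2)$ and the full range of moment orders
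allowed in \cite{KM24}, under two of the five hypotheses made there. Apart from
elementary analysis and probability, we quote Hoeffding's inequality and the
finiteness of stable moments of order less than $\alpha_0$. For the asymptotic
normality of $\mes$ only, we also quote the central limit theorem for bounded
$1$-dependent variables. No result of \cite{KM24} is used. Simulations of the
estimator can be found in \cite[Section 4]{KM24}.

\section{CQMLE of regression coefficient}\label{sec:CQMLE}

In this section the i.i.d.\ variables $\epsilon_j$ in \eqref{eq:model} may have any
distribution. Put
\[
z_j:=X_j-X_{j-1},\qquad S_j:=\sigma_0(\epsilon_j-\epsilon_{j-1}),\qquad
f(x):=\log(1+x^2).
\]
The derivatives $f'$, $f''$ and $f'''$ are bounded. Since $f'$ is odd and $S_j$ is
symmetric, $E[f'(S_j)]=0$. The Cauchy quasi-likelihood is
\[
H_n(\mu):=-\sum_{j=2}^n f(Y_j-Y_{j-1}-z_j\cdot\mu)
=-\sum_{j=2}^n f\big(S_j-z_j\cdot(\mu-\mu_0)\big),
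\]
and $\mes$ is any measurable maximizer of $H_n$ over $\overline{\Theta_\mu}$. By
continuity, this includes any maximizer over $\Theta_\mu$.

\begin{assump}\label{ass}
~
\begin{enumerate}
\item\label{ass:bdd} $C_X:=\sup_j|z_j|<\infty$.
\item\label{ass:gram} $n^{-1}\sum_{j=2}^n z_jz_j^\top$ converges to a positive
definite matrix $C_0$.
\item\label{ass:lag} $n^{-1}\sum_{j=2}^{n-1}z_jz_{j+1}^\top$ converges to a matrix
$D_0$.
\end{enumerate}
\end{assump}

\begin{rem}
These are the first three items of \cite[Assumption 2.1]{KM24}, without the rate of
convergence required in the second. We do not need the fourth item (uniform
convergence and identifiability of the mean quasi-likelihood) or the fifth
(logarithmic moments and shape of the noise density). Item \eqref{ass:lag} is used
only for asymptotic normality.
\end{rem}

For matrices, $|\cdot|$ is the operator norm and $\ge$ is the positive semidefinite
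order. The letters $C$ and $c$ denote positive constants that do not depend on $n$
and may change from line to line.

Hoeffding's inequality \cite[Theorem 2]{Hoe63} says that a sum of $N$ independent
variables with values in $[-B,B]$ deviates from its mean by more than $x$ with
probability at most $2\exp\{-x^2/(2NB^2)\}$. Let $\xi_j$ be a function of $S_j$ with
values in $\R^q$ or $\R^{q\times q}$, and suppose $|\xi_j|\le B$. Applying the
inequality to each coordinate, separately for even and odd $j$, gives
\begin{equation}\label{eq:hoeff}
P\bigg[\Big|\frac1n\sum_{j=2}^n(\xi_j-E[\xi_j])\Big|>y\bigg]\le Ce^{-cny^2},
\qquad y>0,
\end{equation}
where $C$ and $c$ depend only on $B$ and $q$.

Taylor's formula reads
\[
f(s-a)=f(s)-af'(s)+\frac{a^2}{2}\rho(s,a),\qquad
\rho(s,a):=2\int_0^1(1-v)f''(s-va)\,dv.
\]
Summing over $j$, we get the exact identity
\begin{equation}\label{eq:quad}
\frac1n\{H_n(\mu_0+t)-H_n(\mu_0)\}=V_n\cdot t-\frac12\,t^\top A_n(t)\,t,
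\end{equation}
where
\[
V_n:=\frac1n\sum_{j=2}^n f'(S_j)z_j,\qquad
A_n(t):=\frac1n\sum_{j=2}^n\rho(S_j,z_j\cdot t)\,z_jz_j^\top .
\]
Let $R$ be the diameter of $\Theta_\mu$.

\begin{lem}\label{lem:curv}
Under Assumption \ref{ass}\eqref{ass:bdd} and \eqref{ass:gram}, we have
$E[f''(S_2)]>0$, and there is $\lambda>0$ such that the event
\[
G_n:=\{A_n(t)\ge\lambda I\ \text{for all } |t|\le R\}
\]
satisfies $P[G_n^c]\le Ce^{-cn}$ for all $n$.
\end{lem}

\begin{proof}
The characteristic function of $S_2$ is
$\chi(u)=|E[e^{iu\sigma_0\epsilon_1}]|^2\ge0$, so
$E[\cos u(S_2-a)]=\chi(u)\cos ua$. Also,
\[
f(x)=2\int_0^\infty(1-\cos ux)\frac{e^{-u}}{u}\,du,
\]
because both sides vanish at $0$ and have derivative $2x/(1+x^2)$. As
$|\cos us-\cos u(s-a)|\le u|a|$, Fubini's theorem applies and gives
\[
\frac{a^2}{2}E[\rho(S_2,a)]=E[f(S_2-a)-f(S_2)]
=2\int_0^\infty(1-\cos ua)\,\chi(u)\frac{e^{-u}}{u}\,du.
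\]
The integrand is nonnegative, and $1-\cos x\ge x^2/4$ for $|x|\le1$. Hence, for
$0<|a|\le C_XR$,
\[
E[\rho(S_2,a)]\ge\kappa:=\int_0^{1/(C_XR)}u\,\chi(u)e^{-u}\,du .
\]
Here $\kappa>0$, since $\chi$ is continuous and $\chi(0)=1$. By continuity the bound
extends to $a=0$, where it says $E[f''(S_2)]\ge\kappa$. By Assumption
\ref{ass}\eqref{ass:gram}, there are $\lambda>0$ and $n_0$ such that
\[
E[A_n(t)]\ge\frac{\kappa}{n}\sum_{j=2}^nz_jz_j^\top\ge3\lambda I,
\qquad |t|\le R,\quad n\ge n_0.
\]

Every realization of $A_n(\cdot)$ is Lipschitz with constant $K:=C_X^3\sup|f'''|$.
Fix a finite subset $F$ of the ball $\{|t|\le R\}$ such that each point of the ball
is within $\lambda/K$ of $F$; this set does not depend on $n$. For $n\ge n_0$, the
event $G_n$ occurs as soon as $|A_n(t)-E[A_n(t)]|\le\lambda$ for every $t\in F$. Thus
\eqref{eq:hoeff} gives $P[G_n^c]\le Ce^{-cn}$. Enlarging $C$ covers $n<n_0$.
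\end{proof}

Define
\begin{align*}
\Gamma_0&:=E[f''(S_2)]\,C_0,\\
\Sigma_0&:=E[f'(S_2)^2]\,C_0+E[f'(S_2)f'(S_3)]\,(D_0+D_0^\top).
\end{align*}
These are the matrices of \cite{KM24}, and $\Gamma_0$ is positive definite by Lemma
\ref{lem:curv}.

\begin{thm}\label{thm:CQMLE}
Under Assumption \ref{ass}\eqref{ass:bdd} and \eqref{ass:gram}, there are $C,c>0$
such that
\begin{equation}\label{eq:tail}
P\big[\sqrt n\,|\mes-\mu_0|>x\big]\le Ce^{-cx^2}
\qquad\text{for all $n$ and all $x>0$}.
\end{equation}
In particular, $\sup_{n}\sup_{x>0}x^LP[\sqrt n\,|\mes-\mu_0|>x]<\infty$ for every
$L>0$. If Assumption \ref{ass}\eqref{ass:lag} also holds, then
\begin{equation}\label{eq:AN}
\sqrt n\,(\mes-\mu_0)\cil N(0,\Gamma_0^{-1}\Sigma_0\Gamma_0^{-1}).
\end{equation}
\end{thm}

\begin{proof}
Write $\tn:=\mes-\mu_0$, so that $|\tn|\le R$.

\medskip\noindent
\textit{Proof of \eqref{eq:tail}.}
The left side of \eqref{eq:quad} is nonnegative at $t=\tn$. Therefore
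\[
|\tn|\le\frac{2}{\lambda}|V_n|\qquad\text{on } G_n.
\]
We may assume $n\ge x^2/R^2$, since otherwise the probability in \eqref{eq:tail} is
zero. As $E[V_n]=0$, \eqref{eq:hoeff} and Lemma \ref{lem:curv} give
\[
P\big[\sqrt n\,|\tn|>x\big]
\le P\Big[|V_n|>\frac{\lambda x}{2\sqrt n}\Big]+P[G_n^c]\le Ce^{-cx^2}.
\]

\medskip\noindent
\textit{Proof of \eqref{eq:AN}.}
By \eqref{eq:tail}, $\tn=O_p(n^{-1/2})$. With probability tending to one, $\mes$
therefore lies in the open set $\Theta_\mu$, and then
\[
0=\frac1n\partial_\mu H_n(\mes)=\frac1n\sum_{j=2}^nf'(S_j-z_j\cdot\tn)z_j
=V_n-A_n(0)\tn+e_n,\qquad |e_n|\le K|\tn|^2.
\]
By \eqref{eq:hoeff} and Assumption \ref{ass}\eqref{ass:gram}, $A_n(0)\cip\Gamma_0$.
Hence $\Gamma_0\sqrt n\,\tn=\sqrt n\,V_n+o_p(1)$.

If real variables $\zeta_j$ are centered, uniformly bounded and $1$-dependent, and
the variance of $n^{-1/2}\sum_{j\le n}\zeta_j$ tends to $s^2$, then this normalized
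sum converges in law to $N(0,s^2)$; see \cite[Theorem 7.3.1]{Chu01} for $s>0$, and use
Chebyshev's inequality for $s=0$. By $1$-dependence and Assumption
\ref{ass}\eqref{ass:gram} and \eqref{ass:lag}, the covariance matrix of $\sqrt n\,V_n$
tends to $\Sigma_0$. Taking $\zeta_j=f'(S_j)\,z_j\cdot v$ for each $v\in\R^q$, we
obtain $\sqrt n\,V_n\cil N(0,\Sigma_0)$, and \eqref{eq:AN} follows.
\end{proof}

\section{Method of moments for noise parameters}\label{sec:moment}

From now on the noise is stable, as in Section \ref{sec:setup}. From the residuals
$\hat\epsilon_j:=Y_j-X_j\cdot\mes$ we form
\[
\hat S_j:=\hat\epsilon_j-\hat\epsilon_{j-1},\qquad
\hat T_j:=\hat\epsilon_j+\hat\epsilon_{j-1}-2\hat\epsilon_{j-2}
=\hat S_j+2\hat S_{j-1}.
\]
They approximate $S_j$ and
$T_j:=S_j+2S_{j-1}=\sigma_0(\epsilon_j+\epsilon_{j-1}-2\epsilon_{j-2})$. Indeed,
$\hat S_j=S_j-z_j\cdot(\mes-\mu_0)$, so
\begin{equation}\label{eq:resid}
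\max\{|\hat S_j-S_j|,\,|\hat T_j-T_j|\}\le3C_X|\mes-\mu_0|.
\end{equation}

Let $h(\alpha):=(2-2^\alpha)\tan(\alpha\pi/2)$. At $\alpha=1$ the first factor has a
simple zero and the second a simple pole, and elsewhere in $(0,2)$ they are nonzero
and of the same sign. So $h$ extends to a smooth positive function on $(0,2)$, with
$h(1)=(4/\pi)\log2$. Computing $|\varphi(\sigma_0u)|^2$ and
$\varphi(\sigma_0u)^2\,\overline{\varphi(2\sigma_0u)}$ in either case of
\eqref{eq:cf}, we find for $u>0$ that
\begin{equation}\label{eq:cfST}
\begin{split}
E[e^{iuS_2}]&=\exp\{-2(\sigma_0u)^{\alpha_0}\},\\
E[e^{iuT_3}]&=\exp\big\{-\big(2+2^{\alpha_0}-i\beta_0h(\alpha_0)\big)
(\sigma_0u)^{\alpha_0}\big\}.
\end{split}
\end{equation}
These characteristic functions are integrable, so $S_2$ and $T_3$ have bounded
densities. Being $\alpha_0$-stable, they also have finite absolute moments of every
order in $(0,\alpha_0)$ \cite[Property 1.2.16]{ST94}. Together,
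\begin{equation}\label{eq:finite}
E[|S_2|^p]+E[|T_3|^p]<\infty,\qquad -1<p<\alpha_0.
\end{equation}

As in \cite{KM24}, fix $r$ with $0<r<\alpha_0/4$. Write
$x^{\langle r\rangle}:=\sgn(x)|x|^r$, and define $m_n=(m_{n,1},m_{n,2},m_{n,3})$ and
its population version $m$ by
\begin{align*}
m_n&:=\bigg(\frac1{n-1}\sum_{j=2}^n|\hat S_j|^r,\ \
\frac1{n-1}\sum_{j=2}^n|\hat S_j|^{2r},\ \
\frac{\sum_{j=3}^n\hat T_j^{\langle r\rangle}}{\sum_{j=3}^n|\hat T_j|^r}\bigg),\\
m&:=\bigg(E[|S_2|^r],\ \ E[|S_2|^{2r}],\ \
\frac{E[T_3^{\langle r\rangle}]}{E[|T_3|^r]}\bigg).
\end{align*}

\begin{lem}\label{lem:plug}
Under Assumption \ref{ass}\eqref{ass:bdd} and \eqref{ass:gram},
$m_n-m=O_p(n^{-1/2})$.
\end{lem}

\begin{proof}
Let $p\in\{r,2r\}$, so that $0<p<1$, and let $g(x)$ be $|x|^p$ or
$x^{\langle p\rangle}$. We claim that
\begin{equation}\label{eq:power}
|g(y)-g(x)|\le2|x|^{p-1}|y-x|,\qquad x\ne0,\quad y\in\R.
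\end{equation}
Since $g$ is multiplicative, we may divide by $|x|^p$ and assume $x=1$. If $y\ge0$,
then $g(y)=y^p$ lies between $y$ and $1$. If $y<0$, then
$|g(y)-1|\le1+|y|^p\le2+|y|\le2|y-1|$. This proves \eqref{eq:power}.

Let $Z$ stand for $S$ or $T$, and let $N=n-1$ or $n-2$ be the corresponding number of
terms. By \eqref{eq:resid} and \eqref{eq:power}, almost surely,
\begin{align*}
\Big|\frac1N\sum_jg(\hat Z_j)-E[g(Z_3)]\Big|
&\le\Big|\frac1N\sum_jg(Z_j)-E[g(Z_3)]\Big|\\
&\qquad+6C_X|\mes-\mu_0|\cdot\frac1N\sum_j|Z_j|^{p-1}.
\end{align*}
The $Z_j$ are identically distributed and $2$-dependent. So the first term on the
right has second moment at most $5E[|Z_3|^{2p}]/N$, and the last average has mean
$E[|Z_3|^{p-1}]$. Both expectations are finite by \eqref{eq:finite}, as
$2p\le4r<\alpha_0$. Since $\mes-\mu_0=O_p(n^{-1/2})$ by Theorem \ref{thm:CQMLE}, the
right side is $O_p(n^{-1/2})$. This covers all four averages that make up $m_n$, and
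the ratio has the same rate because $E[|T_3|^r]>0$.
\end{proof}

The estimator inverts the classical formulas for fractional moments of stable laws
\cite{Kur01,Zol86}. Put
\[
k_p(\alpha):=\frac{2^{p/\alpha}\,\Gamma(1-p/\alpha)}{\Gamma(1-p)\cos(p\pi/2)},
\qquad
\eta_0:=\arctan\frac{\beta_0h(\alpha_0)}{2+2^{\alpha_0}}.
\]
In \eqref{eq:cfST}, the coefficient of $-u^{\alpha_0}$ is $2\sigma_0^{\alpha_0}$ for
$S_2$, and it has argument $-\eta_0$ for $T_3$. Taking real and imaginary parts in
Lemma \ref{lem:frac} below, we get
\begin{equation}\label{eq:m}
m=\bigg(k_r(\alpha_0)\sigma_0^r,\ \ k_{2r}(\alpha_0)\sigma_0^{2r},\ \
\frac{\tan(r\eta_0/\alpha_0)}{\tan(r\pi/2)}\bigg).
\end{equation}
Let $Q(\alpha):=k_r(\alpha)^2/k_{2r}(\alpha)$ for $2r<\alpha<2$. The estimator of
\cite{KM24} is $\hat\theta_n:=(\aes,\bes,\ses,\mes)$, where%
\footnote{We correct evident misprints in \cite{KM24}. The equation for $\alpha$
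there omits the square that makes $\sigma$ cancel, and the definitions of the
unobserved differences omit the factor $\sigma_0$ and the coefficient $2$ of
$\epsilon_{j-2}$.}
\begin{equation}\label{eq:est}
\begin{gathered}
Q(\aes)=\frac{m_{n,1}^2}{m_{n,2}},\qquad
\ses=\Big(\frac{m_{n,1}}{k_r(\aes)}\Big)^{1/r},\\
\bes=\frac{2+2^{\aes}}{h(\aes)}
\tan\Big\{\frac{\aes}{r}\arctan\Big(m_{n,3}\tan\frac{r\pi}{2}\Big)\Big\}.
\end{gathered}
\end{equation}
Whenever \eqref{eq:est} fails to define $(\aes,\bes,\ses)$, give it any fixed value.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}\eqref{ass:bdd} and \eqref{ass:gram}, the equations
\eqref{eq:est} have a unique solution with probability tending to one, and
\[
\sqrt n\,(\hat\theta_n-\theta_0)=O_p(1).
\]
\end{thm}

\begin{proof}
The function $\psi:=(\log\Gamma)'$ is strictly increasing on $(0,\infty)$, so
\[
(\log Q)'(\alpha)=\frac{2r}{\alpha^2}
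\Big\{\psi\Big(1-\frac r\alpha\Big)-\psi\Big(1-\frac{2r}\alpha\Big)\Big\}>0,
\qquad 2r<\alpha<2.
\]
Thus $Q$ has a smooth inverse, defined on an open interval containing $Q(\alpha_0)$.
Substitute \eqref{eq:m} for $m_n$ in \eqref{eq:est}. The first two equations return
$\alpha_0$ and $\sigma_0$. As $|r\eta_0/\alpha_0|<\pi/2$, the quantity in braces in
\eqref{eq:est} becomes $\eta_0\in(-\pi/2,\pi/2)$, and the third equation returns
$\beta_0$.

Since $h$ and $k_r$ are smooth and positive, \eqref{eq:est} therefore defines a
smooth map $\Psi\colon m_n\mapsto(\aes,\bes,\ses)$ on a neighborhood of $m$, with
$\Psi(m)=(\alpha_0,\beta_0,\sigma_0)$. This map is Lipschitz on some ball around $m$.
By Lemma \ref{lem:plug}, $m_n$ lies in that ball with probability tending to one, and
$\Psi(m_n)-\Psi(m)=O_p(n^{-1/2})$. The component $\mes$ is covered by Theorem
\ref{thm:CQMLE}.
\end{proof}

For completeness we derive the classical moment formula behind \eqref{eq:m}, in a
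form that includes $\alpha=1$. Complex powers are principal values.

\begin{lem}\label{lem:frac}
Let $Z$ be $\alpha$-stable with $E[e^{iuZ}]=\exp(-wu^\alpha)$ for $u>0$, where
$\operatorname{Re}w>0$. For $0<p<\min\{1,\alpha\}$,
\[
\cos\Big(\frac{p\pi}2\Big)E[|Z|^p]
-i\sin\Big(\frac{p\pi}2\Big)E[Z^{\langle p\rangle}]
=\frac{\Gamma(1-p/\alpha)}{\Gamma(1-p)}\,w^{p/\alpha}.
\]
\end{lem}

\begin{proof}
The left side is $E[(-iZ)^p]$. For $0<s<1$ and $\operatorname{Re}\zeta\ge0$,
\[
\Gamma(1-s)\,\zeta^s=s\int_0^\infty(1-e^{-\zeta u})\,u^{-1-s}\,du.
\]
This follows from integration by parts when $\zeta>0$, and extends by analyticity
and continuity. Use it first with $(s,\zeta)=(p,-iZ)$ and then, after the
substitution $v=u^\alpha$, with $(s,\zeta)=(p/\alpha,w)$:
\[
\Gamma(1-p)\,E[(-iZ)^p]=p\int_0^\infty(1-e^{-wu^\alpha})\,u^{-1-p}\,du
=\Gamma(1-p/\alpha)\,w^{p/\alpha}.
\]
Fubini's theorem applies because $\int_0^\infty|1-e^{iuZ}|\,u^{-1-p}\,du$ is a
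constant multiple of the integrable variable $|Z|^p$.
\end{proof}

\begin{rem}
The only property of $\mes$ used in this section is $\mes-\mu_0=O_p(n^{-1/2})$.
Under Assumption \ref{ass}\eqref{ass:bdd}, Theorem \ref{thm:main} therefore holds
with any $\sqrt n$-consistent estimator of $\mu_0$ in place of the CQMLE. In
particular, the tail-probability estimate for the least absolute deviation estimator,
which \cite[Remark 2.6]{KM24} names as an obstacle, is not needed for the second
stage.
\end{rem}

\begin{rem}
For the signed moment, the last step in the proof of \cite[Lemma 3.1]{KM24} uses the
upper bound $\sqrt n\,(n-2)^{-1}\sum_j|\hat T_j-T_j|^r$. The rate of $\mes$ shows only
that this quantity is $O_p(n^{(1-r)/2})$, whereas $O_p(1)$ is required. Inequality
\eqref{eq:power} treats signed and absolute powers alike, and so it also closes this
gap.
\end{rem}

\begin{thebibliography}{10}

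\bibitem{Chu01}
K.~L. Chung.
\newblock {\em A course in probability theory}.
\newblock Academic Press, San Diego, third edition, 2001.

\bibitem{FHWZ16}
J.~Fan, T.~Hu, Q.~Wu, and D.-X. Zhou.
\newblock Consistency analysis of an empirical minimum error entropy algorithm.
\newblock {\em Appl. Comput. Harmon. Anal.}, 41(1):164--189, 2016.

\bibitem{FY20}
Y.~Feng and Y.~Ying.
\newblock Learning with correntropy-induced losses for regression with mixture of
symmetric stable noise.
\newblock {\em Appl. Comput. Harmon. Anal.}, 48(2):795--810, 2020.

\bibitem{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{KM24}
E.~Kawamo and H.~Masuda.
\newblock On estimation of skewed stable linear regression.
\newblock arXiv:2404.10448, 2024.

\bibitem{Kur01}
E.~E. Kuruo{\u{g}}lu.
\newblock Density parameter estimation of skewed $\alpha$-stable distributions.
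\newblock {\em IEEE Trans. Signal Process.}, 49(10):2192--2201, 2001.

\bibitem{MBM18}
S.~Mei, Y.~Bai, and A.~Montanari.
\newblock The landscape of empirical risk for nonconvex losses.
\newblock {\em Ann. Statist.}, 46(6A):2747--2774, 2018.

\bibitem{NRWY12}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu.
\newblock A unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers.
\newblock {\em Statist. Sci.}, 27(4):538--557, 2012.

\bibitem{Nol98}
J.~P. Nolan.
\newblock Parameterizations and modes of stable distributions.
\newblock {\em Statist. Probab. Lett.}, 38(2):187--195, 1998.

\bibitem{ST94}
G.~Samorodnitsky and M.~S. Taqqu.
\newblock {\em Stable non-Gaussian random processes}.
\newblock Chapman \& Hall, New York, 1994.

\bibitem{WBK25}
H.~Wen, A.~Betken, and W.~Koolen.
\newblock On the robustness of kernel ridge regression using the Cauchy loss function.
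\newblock arXiv:2503.20120, 2025.

\bibitem{Yos11}
N.~Yoshida.
\newblock Polynomial type large deviation inequalities and quasi-likelihood analysis
for stochastic differential equations.
\newblock {\em Ann. Inst. Statist. Math.}, 63(3):431--479, 2011.

\bibitem{Yos21}
N.~Yoshida.
\newblock Simplified quasi-likelihood analysis for a locally asymptotically quadratic
random field.
\newblock arXiv:2102.12460, 2021.

\bibitem{Zol86}
V.~M. Zolotarev.
\newblock {\em One-dimensional stable distributions}, volume~65 of {\em Translations
of Mathematical Monographs}.
\newblock American Mathematical Society, Providence, 1986.

\end{thebibliography}

\end{document}
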